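# MULTILEVEL MONTE CARLO METAMODELING WITH LEARNED LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of multilevel Monte Carlo (MLMC) metamodeling is governed by the rates α, β and γ at which bias, variance and design size change between levels. We show that the variance rate need not come from the metamodeling scheme. Suppose that the scheme is linear and stable, that the output has a square-integrable envelope, and that k unknown random variables explain it up to a mean square error of order $k^{-p}$. We give a procedure that learns its levels from the simulation. Up to logarithmic factors, its expected number of runs for a given mean integrated square error obeys the MLMC bound with β replaced by $\min\{\gamma p,\,2\alpha p/(1+p)\}$. It needs neither continuity of the output nor knowledge of p. We also prove a lower bound for all adaptive procedures, with the rates measured on dyadic nearest-neighbor grids. Under the usual restriction $2\alpha\ge\min(\beta,\gamma)$, it shows that the better of MLMC and the new procedure has the optimal exponent.

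## 1 INTRODUCTION

A simulation metamodel estimates the expected performance of a stochastic system over a whole range of inputs. When simulation is expensive, the main question is how many runs a given accuracy requires. The multilevel method of Heinrich (2000) reduces this number by evaluating most replications on coarse designs and only a few on fine ones. Rosenbaum and Staum (2013, 2017) brought the method to metamodeling with nondifferentiable output. Theorem 1 of their 2013 paper, which builds on Giles (2008) and Cliffe et al. (2011), bounds the cost of a root mean square error ε. If the variance rate β is smaller than the growth rate γ of the designs, the bound is $\mathscr O(\varepsilon^{-2-(\gamma-\beta)/\alpha})$, where α is the bias rate. This case is common, because kinks and jumps in the output keep β small while γ grows with the number of inputs.

Multilevel methods are known to be optimal, up to logarithms, for parametric integration over smoothness classes (Heinrich and Sindambiwe 1999; Heinrich 2023). They have also been analyzed in other norms (Krumscheid and Nobile 2018; Kirchner et al. 2026). In these works the approximations that define the levels are chosen beforehand. Estimators that exploit the full covariance of the output take that covariance as an input (Croci et al. 2023). Closest in spirit to the present paper are the reduced basis control variates of Boyaval and Lelièvre (2010), studied further by Blel et al. (2021), and the low-rank control variates of Fairbanks et al. (2017). They use the fact that a few random variables often explain the output at all inputs. We know of no earlier result that determines how many runs this structure saves once the cost of discovering it is counted.

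We determine the saving up to logarithmic factors, for stable linear schemes and output with a square-integrable envelope. If k unknown random variables leave a mean square error of order $k^{-p}$, then β can be replaced by

$$\bar\beta=\max\{\beta,\beta^*\},\qquad \beta^*=\min\Big\{\gamma p,\ \frac{2\alpha p}{1+p}\Big\},$$

and the resulting cost exponent cannot be lowered in general. The MLMC assumptions already give $p=\beta/\gamma$, but p can be much larger. The exponent improves exactly when $\beta<\min\{\gamma,\beta^*\}$. This requires $\beta<2\alpha$, that is, a response surface smoother than the individual replications. Our results concern the integrated error, and they count simulation runs, not arithmetic.

The procedure tests each replication on a few points against the span of earlier ones, and simulates it fully only if the tests fail. This device comes from adaptive matrix completion (Krishnamurthy and Singh 2013). We arrange such tests in a cascade, which needs no incoherence assumption, and use one cascade for each level.

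Section 2 gives the assumptions and Section 3 constructs the estimator. Section 4 contains the upper and lower bounds. Section 5 lists the steps of the procedure, and Section 6 treats the Black-Scholes model. The longer proofs are in the Appendix.

## 2 SETTING

Let $\Theta\subset\Re^d$ be compact with volume one, and let $\|\cdot\|$ be the norm of $L^2(\Theta)$. The output is a measurable function $Y:\Theta\times\Omega\to\Re$, with response surface $\mu(\theta)=\mathbb E[Y(\theta)]$. An estimator $\hat\mu$ is judged by its mean integrated square error (MISE), $\mathbb E\|\hat\mu-\mu\|^2$.

The *replications* $Y_l=Y(\cdot,\omega_l)$ are independent, and a *run* evaluates one replication at one input. A procedure sees only the outputs of its runs. It may choose each run using earlier outputs and its own random numbers, and it may return to a replication by reusing its seed. Its cost C is the expected number of runs.

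We make two standing assumptions. First, there is a square-integrable F with $|Y(\theta)|\le F$ almost surely for each θ. We take a bound on its second moment as known and rescale so that $\mathbb E[F^2]\le1$. The Hölder assumptions of Rosenbaum and Staum (2013) provide such an envelope as soon as the output has finite variance at one input. Second, the metamodeling scheme is linear and stable: for $\ell=0,1,\dots$ there are finite designs $\Delta_\ell$ and measurable weights with

$$Q_\ell y(\theta)=\sum_{x\in\Delta_\ell}g_{\ell,x}(\theta)\,y(x),\qquad \sum_{x\in\Delta_\ell}|g_{\ell,x}(\theta)|\le c_0 .$$

This covers nearest neighbors, kernel averages, and piecewise polynomial interpolation of fixed degree on regular grids.

We use the following conditions, in which $s>1$ is an integer, $\alpha,\gamma,p>0$ and $\beta\ge0$.

1. $\sup_\theta|\mu(\theta)-Q_\ell\mu(\theta)|\le c_1s^{-\alpha\ell}$ for all ℓ.
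2. $\sup_\theta\mathrm{Var}[Y(\theta)-Q_\ell Y(\theta)]\le c_2s^{-\beta\ell}$ for all ℓ.
3. $|\Delta_\ell|\le c_3s^{\gamma\ell}$ for all ℓ.
4. For every $k\ge1$ there are functions $a_1,\dots,a_k$ and random variables $\xi_1,\dots,\xi_k$ such that
$$\sup_\theta\mathbb E\Big[\Big(Y(\theta)-\sum_{i=1}^k a_i(\theta)\xi_i\Big)^2\Big]\le c_4k^{-p}.$$

Under Conditions 1–3, with $\beta>0$ and $2\alpha\ge\min(\beta,\gamma)$, Theorem 1 of Rosenbaum and Staum (2013) gives a MISE of at most $\varepsilon^2$ at cost

$$C=\begin{cases}\mathscr O(\varepsilon^{-2}),&\beta>\gamma,\\ \mathscr O(\varepsilon^{-2}(\log\varepsilon)^2),&\beta=\gamma,\\ \mathscr O(\varepsilon^{-2-(\gamma-\beta)/\alpha}),&\beta<\gamma.\end{cases}\tag{1}$$

Condition 4 weakens Condition 2. Indeed, $Q_\ell Y+(\mu-Q_\ell\mu)$ has the required form with $|\Delta_\ell|+1$ terms, so Conditions 2 and 3 with $\beta>0$ imply Condition 4 with $p=\beta/\gamma$. In Condition 4, however, the $a_i$ need not be regular or known, and the $\xi_i$ need not be observable.

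**Example 1** A system fails when a simulated load X exceeds a capacity $h(\theta)$, so that $Y(\theta)=\mathbf 1\{X>h(\theta)\}$ on $[0,1]^d$. Neither X nor h is reported. Let h and the distribution function of X be twice continuously differentiable, and use multilinear interpolation on dyadic grids. Then $s=2$, $\alpha=2$ and $\gamma=d$. The interpolation error in a cell vanishes unless X lies in the range of h over that cell, which gives $\beta=1$. Thus for $d\ge2$ the bound (1) is $\mathscr O(\varepsilon^{-(d+3)/2})$. Rounding $h(\theta)$ to one of k equally spaced values shows that Condition 4 holds with $p=1$ in every dimension.

## 3 MULTILEVEL METHOD

Fix a design $\Delta_L$ with m points. Let ν be the probability on $\Delta_L$ proportional to $\int|g_{L,x}|$, discarding any points of weight zero. By the Cauchy-Schwarz inequality,

$$\|Q_Ly\|\le c_0\|y\|_\nu,\qquad\text{where }\|y\|_\nu^2=\sum_x\nu(x)y(x)^2 .\tag{2}$$

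It therefore suffices to estimate μ on $\Delta_L$. In this section replications are vectors in $L^2(\nu)$, and dist denotes distance in that space. We write $[y]_c$ for y clipped pointwise to $[-c,c]$.

We need a way to fit y by an element of a subspace H from few runs. Let $\phi_1,\dots,\phi_{k'}$ be an orthonormal basis of H, and put $q=\sum_i\phi_i^2/k'$. Draw $x_1,\dots,x_t$ independently from the probability $q\nu$. The *fit from t points* is the $\tilde y\in H$ that minimizes $\sum_l(y(x_l)-\tilde y(x_l))^2/q(x_l)$, with ties broken by least norm. If $H=\{0\}$, the fit is zero.

Now fix an integer $J\ge2$ and a tolerance $\sigma=2^{-j}$, where $0\le j<J$. Set

$$N=4^J,\quad n=N\sigma^2,\quad v=J\sigma^{-2},\quad k_i=4J\,2^i,\quad t_i=\lceil 8k_i\log(4Jk_i)\rceil .$$

The *cascade* with tolerance σ processes n replications in turn and returns a reconstruction of each. It keeps a list of subspaces $H_0,H_1,\dots$, which is initially empty. A replication y visits the existing subspaces in order. The visit to $H_i$, called stage i, uses fresh random numbers and has three parts.

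- Compute the fit $\tilde y\in H_i$ from $t_i$ points.
- Draw v test points independently from ν, and let $\hat F$ be the largest value of $|y|$ on them.
- If the average of $(y-\tilde y)^2$ over the test points is at most $\sigma^2$, accept and return $[\tilde y]_{\hat F}$. Otherwise reject and go to the next stage.

If no stage accepts, y is simulated at all m points, returned exactly, and *stored*. When the list has i members and $k_i$ further replications have been stored, their span is appended as $H_i$. Since $n\le4^J$, there are never more than 2J stages. No run is repeated, so no replication costs more than m.

**Lemma 1** The reconstruction R of each replication Y satisfies $\mathbb E\|Y-R\|_\nu^2\le18\sigma^2$.

*Proof.* Fix y and the current list, and put $F_y=\max_x|y(x)|$. At a given stage let $z=\min\{(y-\tilde y)^2,4F_y^2\}$. Let $\bar z$ be its mean under ν and $\hat z$ its average over the test points. The squared error of $[\tilde y]_{\hat F}$ is at most z where $|y|\le\hat F$, and at most $4F_y^2$ elsewhere. Acceptance implies $\hat z\le\sigma^2$, and hence

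$$\|y-[\tilde y]_{\hat F}\|_\nu^2\le2\sigma^2+(\bar z-2\hat z)_++4F_y^2\,\nu(|y|>\hat F).$$

If $\bar z>0$, then $(\bar z-2\hat z)_+\le(\bar z-\hat z)^2/\bar z$. Given the fit, the latter has expectation at most $4F_y^2/v$, because $z^2\le4F_y^2z$. By exchangeability of the test points with one further point, $\mathbb E\,\nu(|y|>\hat F)\le1/(v+1)$. Summing these two terms over at most 2J stages gives

$$\mathbb E\|y-R\|_\nu^2\le2\sigma^2+16JF_y^2/v=(2+16F_y^2)\sigma^2 .$$

Finally, $\mathbb E[F_Y^2]\le1$. □

**Lemma 2** Suppose that Condition 4 holds and $J\ge2^{p+1}$. The expected number of stored replications is $\mathscr O(JN^{1/(1+p)})$, and the cost of the cascade is $\mathscr O(J^4NB)$, where

$$B=1+m^{1-p}+mN^{-p/(1+p)} .$$

The implied constants depend only on p and $c_4$.

*Proof.* Put $\rho=\sigma^2/(16J)$. If $\mathrm{dist}^2(y,H_i)\le\rho$, then by Proposition 1 in the Appendix and Markov's inequality, stage i rejects y with probability at most

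$$\frac1{4J}+\frac{2\rho}{\sigma^2}=\frac3{8J}\le\frac1{2J}.\tag{3}$$

Imagine that the cascade continues on an infinite sequence of replications. Let $\pi_i$ be the conditional probability, given $H_0,\dots,H_i$, that stages $0,\dots,i$ all reject a fresh replication. Set $\pi_{-1}=1$. If $\pi_{i-1}=0$, then $H_i$ is never formed and we set $\pi_i=0$.

Condition on $H_0,\dots,H_{i-1}$, with $\pi_{i-1}>0$. Let X have the law of a replication conditioned on rejection by stages $0,\dots,i-1$. The space $H_i$ is spanned by $k_i$ independent copies of X. By Condition 4, there is a subspace G of dimension at most $2^i$ with $\mathbb E\,\mathrm{dist}^2(Y,G)\le c_42^{-pi}$. The law of X has density at most $1/\pi_{i-1}$ with respect to that of Y. Proposition 2 in the Appendix therefore gives

$$\mathbb P\big(\mathrm{dist}^2(X,H_i)>\rho\big)\le\frac1{2J}+\frac{2c_42^{-pi}}{\rho\,\pi_{i-1}} .$$

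Add the bound (3), multiply by $\pi_{i-1}$ and take expectations. This yields

$$\mathbb E\pi_i\le J^{-1}\mathbb E\pi_{i-1}+32c_4J\sigma^{-2}2^{-pi}.$$

Since $2^p/J\le1/2$, induction gives $\mathbb E\pi_i\le(1+64c_4)J\sigma^{-2}2^{-pi}$ for all $i\ge-1$. Each replication is independent of the list that it meets. Thus the expected number of our n replications that are rejected by stage i is at most

$$n\,\mathbb E\pi_i=\mathscr O(JN2^{-pi}).\tag{4}$$

Let $k=2^I$ for any integer $I\ge0$. A replication that is not accepted by one of the stages $0,\dots,I$ is either stored toward one of $H_0,\dots,H_I$ or rejected by stage I. The expected number of such replications is at most

$$8Jk+\mathscr O(JNk^{-p}).\tag{5}$$

They include all stored replications, so taking $k\asymp N^{1/(1+p)}$ proves the first claim.

Charge m runs to each replication counted in (5). The others need at most $2Jnv=2J^2N$ test runs in total. Since $t_i=\mathscr O(J^22^i)$ for $i<2J$, the bound (4) shows that their fits cost

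$$\mathscr O\Big(J^3N\sum_{i\le I,\ i<2J}2^{(1-p)i}\Big)=\mathscr O\big(J^4N(1+k^{1-p})\big).$$

Now let k be the largest power of two not exceeding $\min\{m,N^{1/(1+p)}\}$. Then both $mk$ and $Nk^{1-p}$ are at most $mNk^{-p}$, and $mk^{-p}\le2^pB$. □

We now combine cascades with different tolerances. Let $S_0=\{1,\dots,N\}$, and let $S_{j+1}$ be a uniformly chosen quarter of $S_j$, drawn independently of the replications and of the cascades' random numbers. For $j<J$, a new cascade with tolerance $2^{-j}$ processes the $4^{J-j}$ replications indexed by $S_j$ and returns reconstructions $R_l^j$. The single replication in $S_J$ is simulated fully, so that $R_l^J=Y_l$. With $R_l^{-1}=0$, the multilevel estimator is

$$\hat Z=\sum_{j=0}^J\frac1{|S_j|}\sum_{l\in S_j}\big(R_l^j-R_l^{j-1}\big).\tag{6}$$

**Lemma 3** $\mathbb E\|\hat Z-\mu\|_\nu^2\le(1+72J)/N$.

*Proof.* Put $e_l^j=Y_l-R_l^j$. Rearranging (6) gives

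$$\hat Z=\frac1N\sum_{l=1}^NY_l+\sum_{j=0}^{J-1}D_j,\qquad D_j=\frac1{|S_{j+1}|}\sum_{l\in S_{j+1}}e_l^j-\frac1{|S_j|}\sum_{l\in S_j}e_l^j .$$

Condition on all replications, on $S_0,\dots,S_j$, and on the reconstructions up to level j. Then $D_j$ is the error of a sample mean drawn without replacement. It has conditional mean zero, so the $D_j$ are orthogonal to each other and to $N^{-1}\sum_lY_l-\mu$. Lemma 1 gives $\mathbb E\|D_j\|_\nu^2\le18\cdot4^{-j}/|S_{j+1}|=72/N$. The average of the $Y_l$ contributes at most $1/N$. □

## 4 COMPUTATIONAL COMPLEXITY

The following theorem has the form of (1), with $\beta^*$ in place of β. It does not use Condition 2.

**Theorem 1** Suppose that the standing assumptions and Conditions 1, 3 and 4 hold, and let $\beta^*=\min\{\gamma p,\,2\alpha p/(1+p)\}$.

(a) There are values of L and J, depending only on $\varepsilon,c_0,c_1,s,\alpha$, for which $Q_L\hat Z$ has a MISE of at most $\varepsilon^2$ and, as $\varepsilon\to0$,

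$$C=\begin{cases}\mathscr O\big(\varepsilon^{-2}|\log\varepsilon|^6\big),&\beta^*\ge\gamma,\\ \mathscr O\big(\varepsilon^{-2-(\gamma-\beta^*)/\alpha}|\log\varepsilon|^6\big),&\beta^*<\gamma.\end{cases}$$

(b) If $\beta^*>\gamma$ and $|Y|\le1$, then a variant tuned with the exponents and constants in the conditions has a MISE of at most $\varepsilon^2$ and $C=\mathscr O(\varepsilon^{-2})$.

*Proof of (a).* Take the smallest $L\ge0$ and $J\ge2$ such that

$$c_1s^{-\alpha L}\le\varepsilon/2,\qquad c_0^2(1+72J)4^{-J}\le\varepsilon^2/4 .\tag{7}$$

By (2), Lemma 3 and Minkowski's inequality, the root MISE is at most ε. We have $m=\mathscr O(\varepsilon^{-\gamma/\alpha})$, $J\asymp|\log\varepsilon|$ and $N\asymp J\varepsilon^{-2}$. By Lemma 2, the J cascades and the last replication together cost

$$\mathscr O(J^5NB)=\mathscr O\Big(J^6\varepsilon^{-2}\big(1+\varepsilon^{-\gamma(1-p)/\alpha}+\varepsilon^{-\gamma/\alpha+2p/(1+p)}\big)\Big),$$

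which is the stated bound. □

Part (b) is proved in the Appendix. Suppose now that Condition 2 also holds, with $2\alpha\ge\min(\beta,\gamma)$. Choosing the better of (1) and Theorem 1 gives a cost of $\mathscr O(\varepsilon^{-\chi}|\log\varepsilon|^6)$, where

$$\chi=2+\frac{(\gamma-\bar\beta)_+}{\alpha},\qquad\bar\beta=\max\{\beta,\beta^*\}.$$

The next theorem, also proved in the Appendix, shows that no smaller exponent follows from these conditions.

**Theorem 2** Let $\Theta=[0,1]^d$, and let $Q_\ell$ assign to each dyadic cube of side $2^{-\ell}$ the value at its center, so that $s=2$ and $\gamma=d$. Fix $\beta\ge0$ and positive $\alpha,p,c_1,c_2,c_4$. There is a $c>0$ for which the following holds for all small ε. Consider any procedure whose MISE is at most $\varepsilon^2$ for every output that satisfies the envelope assumption and Conditions 1, 2 and 4. Its worst-case cost over these outputs is at least

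$$c\,\max\big\{\varepsilon^{-2},\ \varepsilon^{-\chi}/|\log\varepsilon|\big\}.$$

The procedure in Theorem 2 is arbitrary. The scheme $Q_\ell$ serves only to define the class of outputs. Taking $p=\beta/\gamma$ shows that the exponent in (1) is optimal when the output has no further structure. It also remains optimal for every p when $\beta=2\alpha$, which is the relation obtained from Hölder continuity alone.

The two entries of $\beta^*$ have different origins. The entry γp reflects the variance that remains when there are as many factors as design points. The entry $2\alpha p/(1+p)$ reflects the cost of learning. It comes from balancing the $mk$ runs that build a subspace of dimension k against the $m\varepsilon^{-2}k^{-p}$ runs needed for what that subspace misses.

In Example 1 with $d\ge2$, we have $\beta^*=2$ whereas $\beta=1$. The bound falls from $\mathscr O(\varepsilon^{-(d+3)/2})$ to $\mathscr O(\varepsilon^{-(d+2)/2}|\log\varepsilon|^6)$.

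## 5 THE PROCEDURE

The estimator of Theorem 1(a) is computed as follows.

1. **Initialization**
   Choose L and J by (7) and compute ν. Draw $4^J$ seeds, index them by $S_0$, and set $j=0$.
2. **Reconstruction**
   Starting with an empty list, pass the replications in $S_j$ through the cascade with tolerance $2^{-j}$.
3. **Correction**
   Average $R_l^j-R_l^{j-1}$ over $S_j$.
4. **Subsampling**
   Keep a random quarter of $S_j$ as $S_{j+1}$ and increase j by one. If $j<J$, return to step 2.
5. **Final Level**
   Simulate the remaining replication on all of $\Delta_L$ and compute its correction.
6. **Metamodel**
   Add the corrections and apply $Q_L$.

The accuracy guarantee uses only the standing assumptions and the bias bound. Condition 4 affects the running time alone, so the user need not verify it or estimate p. The bias bound must still be supplied.

The number of runs is random. If a bound $\bar C$ on the cost at accuracy $\varepsilon/2$ is known, a deterministic budget costs one more logarithmic factor. A copy of the procedure that is stopped after $2\bar C$ runs finishes with probability at least 1/2, and its MISE given that it finishes is at most $\varepsilon^2/2$. Try up to $\lceil\log_2(2\varepsilon^{-2})\rceil$ independent copies and return the first result, or zero if none finishes. Since $\|\mu\|\le1$, the MISE is at most $\varepsilon^2$.

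## 6 ANALYSIS OF THE BLACK-SCHOLES EXAMPLE

Rosenbaum and Staum (2013) study the price of a European call as a function of its strike. We let d of the six parameters vary: spot, strike, volatility, maturity, interest rate and dividend yield. They range over a compact box on which the first four are positive. The comparison below is analytical, and we report no simulation experiments.

The discounted payoff can be written as

$$Y(\theta)=A(\theta)\big(e^{u(\theta)W}-e^{u(\theta)w(\theta)}\big)_+,$$

where W is standard normal and $A$, $u>0$ and $w$ are smooth. It has an envelope of the form $ce^{c|W|}$. We use tensor-product piecewise cubic interpolation on dyadic grids. Since μ is smooth, $\alpha=4$ and $\gamma=d$.

The kink meets a given cell with probability $\mathscr O(2^{-\ell})$, and the interpolation error there is then $\mathscr O(2^{-\ell})$. Otherwise the error is $\mathscr O(2^{-4\ell}e^{c|W|})$. Thus Condition 2 holds with $\beta=3$.

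Condition 4 holds with $p=3$. To see this, let $[w_-,w_+]$ contain the range of w, and regard the payoff as a function of W. Below $w_-$ it vanishes. On $[w_-,w_+]$, interpolate it linearly on k equal intervals. The error is $\mathscr O(k^{-2})$, except on one interval of probability $\mathscr O(k^{-1})$, where it is $\mathscr O(k^{-1})$. Above $w_+$, replace $e^{uW}$ by its Taylor polynomial of degree k, whose error is at most $2^{-k}e^{3u|W|}$. This uses $\mathscr O(k)$ functions of W and leaves a mean square error of $\mathscr O(k^{-3})$, uniformly in θ.

Hence $\beta^*=6$ for $d\ge2$. Table 1 compares the resulting bounds.

Table 1: Exponent of $1/\varepsilon$ in the cost bound, omitting logarithmic factors.

| d | Single level | MLMC bound (1) | Theorem 1 |
|---|---|---|---|
| 4 | 3 | 9/4 | 2 |
| 5 | 13/4 | 5/2 | 2 |
| 6 | 7/2 | 11/4 | 2 |

The same argument, with the two tails exchanged, applies to a put. Its payoff is bounded, so Theorem 1(b) gives a cost of $\mathscr O(\varepsilon^{-2})$ for $d\le5$.

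## Appendix

The first proposition is a form of a result of Cohen and Migliorati (2017).

**Proposition 1** Let $\dim H\le k$, $0<\delta\le1/2$ and $t\ge8k\log(k/\delta)$. There is an event $\mathcal G$ of probability at least $1-\delta$ such that the fit from t points satisfies $\mathbb E[\|y-\tilde y\|_\nu^2\mathbf 1_{\mathcal G}]\le2\,\mathrm{dist}^2(y,H)$.

*Proof.* The case $H=\{0\}$ is trivial. Otherwise let φ be the vector of basis functions, and put $\Gamma=t^{-1}\sum_l\phi(x_l)\phi(x_l)^\top/q(x_l)$. This is a sum of independent positive semidefinite matrices of order at most k and norm at most $k/t$, and its mean is the identity. For such a sum, the matrix Chernoff inequality (Tropp 2012) gives $\mathbb P(\lambda_{\min}(\Gamma)<1/2)\le ke^{-t/(8k)}\le\delta$. Let $\mathcal G$ be the complementary event.

Let e be the component of y orthogonal to H, and put $b=t^{-1}\sum_le(x_l)\phi(x_l)/q(x_l)$. Its terms have mean zero, so $\mathbb E|b|^2\le(k/t)\|e\|_\nu^2$. On $\mathcal G$,

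$$\|y-\tilde y\|_\nu^2=\|e\|_\nu^2+|\Gamma^{-1}b|^2\le\|e\|_\nu^2+4|b|^2 .$$

Since $t\ge4k$, the claim follows. □

The next proof uses a leave-one-out argument for leverage scores, as in Cohen et al. (2015).

**Proposition 2** Let $X_0,\dots,X_k$ be independent and identically distributed in $L^2(\nu)$. For every subspace G and every $\rho>0$,

$$\mathbb P\big(\mathrm{dist}^2(X_0,\mathrm{span}(X_1,\dots,X_k))>\rho\big)\le\frac{2\dim G}{k+1}+\frac{2\,\mathbb E\,\mathrm{dist}^2(X_0,G)}{\rho}.$$

*Proof.* Put $A=\sum_{l=0}^kX_l\otimes X_l$ and $h_l=\langle X_l,(A+\rho I)^{-1}X_l\rangle$. Let e be the component of $X_0$ orthogonal to the other vectors, and let $\tau=\|e\|_\nu^2$. By the Cauchy-Schwarz inequality,

$$\tau^2=\langle e,X_0\rangle^2\le h_0\langle e,(A+\rho I)e\rangle=h_0(\tau^2+\rho\tau).$$

Thus $\tau>\rho$ implies $h_0>1/2$, and the probability in question is at most $2\mathbb Eh_0$. The eigenvalues of A other than the $\dim G$ largest sum to at most $\sum_l\mathrm{dist}^2(X_l,G)$. Therefore

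$$\sum_lh_l=\mathrm{tr}\,A(A+\rho I)^{-1}\le\dim G+\rho^{-1}\sum_l\mathrm{dist}^2(X_l,G).$$

Take expectations and use the fact that all the $h_l$ have the same mean. □

*Proof of Theorem 1(b).* Choose L by (7) and put $\lambda=p/(1+p)$. The assumption $\beta^*>\gamma$ says that $\lambda>1/2$ and $\gamma/\alpha<2\lambda$. We use the cascades only to learn subspaces, and then run ordinary MLMC.

*Learning a subspace.* Let $J\ge J_0=\lceil2^{p+1}\rceil$, so that $J>4$. Run the J cascades of Section 3 with one additional rule: a stage also rejects if $\|\tilde y-[\tilde y]_1\|_\nu>\sigma$. Checking this takes no runs. Because $|y|\le1$, the rule applies only when $\|y-\tilde y\|_\nu>\sigma$. It therefore adds at most $2\rho/\sigma^2=1/(8J)$ to the left side of (3), and Lemma 2 remains valid. Let $G_J$ be the span of all the stored replications. Then $\dim G_J\le2N$ and $\mathbb E\dim G_J=\mathscr O(J^2N^{1-\lambda})$, and finding $G_J$ costs $\mathscr O(J^5(N+mN^{1-\lambda}))$.

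Suppose that y is at distance more than 3σ from the span of the replications stored so far in its cascade. At any stage, either the new rule rejects, or the function $z=(y-[\tilde y]_1)^2\le4$ has mean $\bar z>4\sigma^2$. In the second case acceptance requires $\hat z\le\sigma^2<\bar z/4$. By Chebyshev's inequality, this has probability at most $64/(9v\bar z)<2/J$. Hence y is stored with probability at least $(1-2/J)^{2J}\ge2^{-8}$.

Every span met along the way lies in $G_J$. Averaging over the $N4^{-j}$ replications of cascade j and using Lemma 2, we find for a fresh replication Y that

$$\mathbb P\big(\mathrm{dist}(Y,G_J)>3\cdot2^{-j}\big)=\mathscr O(J4^jN^{-\lambda}),\qquad 0\le j<J.$$

The distance is at most one, so summing over the dyadic scales gives $\mathbb E\,\mathrm{dist}^2(Y,G_J)=\mathscr O(J^2N^{-\lambda})$.

Let $A_Jy$ be the fit in $G_J$, clipped to $[-1,1]$, from the number of points that Proposition 1 requires for $k=\max\{1,\dim G_J\}$ and $\delta=1/N$. Then $\mathbb E\|Y-A_JY\|_\nu^2=\mathscr O(J^24^{-\lambda J})$, and one fit has expected cost $\mathscr O(J^34^{(1-\lambda)J})$.

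*Estimation.* Choose $\kappa<2$ with $\gamma/\alpha<\kappa\lambda$, and choose $J_1$ with $4^{J_1}\asymp\varepsilon^{-\kappa}$. Then $m4^{-\lambda J_1}$ tends to zero at least as fast as a positive power of ε. Learning $G_{J_0},\dots,G_{J_1}$ therefore costs $o(\varepsilon^{-2})$. Estimate the mean of each term of

$$Y=A_{J_0}Y+\sum_{J=J_0+1}^{J_1}(A_JY-A_{J-1}Y)+(Y-A_{J_1}Y)$$

from its own fresh replications. Given the subspaces, these estimates are independent and their sum is unbiased.

Let $V_i$ and $C_i$ be the deterministic bounds just obtained for the second moment and the expected cost of the ith term. Their product is $\mathscr O(1)$ for the first term, $\mathscr O(J^54^{-(2\lambda-1)J})$ for the term with index J, and $\mathscr O(J_1^2m4^{-\lambda J_1})$ for the last. Hence $T=\sum_i\sqrt{V_iC_i}=\mathscr O(1)$. We also have $\sum_iC_i=o(\varepsilon^{-2})$.

Use $\lceil4c_0^2\varepsilon^{-2}T\sqrt{V_i/C_i}\rceil$ replications for term i. The mean square error in $L^2(\nu)$ is then at most $\varepsilon^2/(4c_0^2)$, and the cost is $\mathscr O(\varepsilon^{-2})$. Apply $Q_L$ and conclude as in part (a). □

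*Proof of Theorem 2.* We follow Assouad's method (see Tsybakov 2009). Put $b=6\varepsilon$, and let h be the largest integer with $2b\le c_12^{-\alpha h}$, so that $2^{-\alpha h}\asymp\varepsilon$. Define

$$m=2^{dh},\quad a^2=\frac{2^{-\bar\beta h}}h,\quad r=\Big\lfloor\frac{a^2}{64b^2}\Big\rfloor,\quad M=m(r+1),\quad k=\lceil64(r+1)\log M\rceil .$$

On the xth of the m cubes of side $2^{-h}$, let

$$Y=u_x+a\,k^{-1/2}\langle\eta_x,\xi\rangle .$$

Here $\xi\sim N(0,I_k)$ is the randomness of a replication, while $u_x\in\{-b,b\}$ and $\eta_x\in\Re^k$ specify the simulation model. The response surface equals $u_x$ on cube x.

*Admissibility.* Suppose that $|\eta_x|^2\le4k$ for all x. For $\ell\ge h$ the scheme reproduces Y. For $\ell<h$ the bias is at most 2b, and the variance in Condition 2 is at most $16a^2$. Thus Conditions 1 and 2 hold for small ε. The envelope has second moment $\mathscr O(b^2+a^2\log m)$, which tends to zero because $\bar\beta>0$.

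In Condition 4, one term leaves an error of at most $4a^2$, and $\min(k,m)+1$ terms leave none. It is therefore enough that $a^2\min(k,m)^p\to0$. If $\bar\beta\ge dp$, then $a^2m^p\le1/h$. Otherwise $(1+p)\bar\beta\ge2\alpha p$, and $k=\mathscr O(h(1+a^2/b^2))$ gives

$$a^2k^p=\mathscr O\big(h^{p-1}2^{-\bar\beta h}+h^{-1}2^{(2\alpha p-(1+p)\bar\beta)h}\big)\to0 .$$

Now draw the $u_x$ uniformly and the $\eta_x$ from $N(0,I_k)$, all independently. The model is admissible except with probability at most $me^{-k/2}$, which tends to zero.

*Reduction to signs.* Suppose that a procedure has MISE at most $\varepsilon^2$ and cost at most $M/256$ on all admissible models. Guess the sign of $u_x$ from the average of its estimate over cube x. Each wrong guess contributes at least $b^2/m$ to the integrated square error, so the expected fraction of wrong guesses is at most 1/36.

Stop the procedure, with arbitrary guesses, if it tries to exceed $M/8$ runs. On an admissible model this has probability at most 1/32. Averaged over the random model, the stopped procedure therefore has an expected fraction of wrong guesses below 1/8 for small ε.

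*Information in one cube.* The stopped procedure uses at most M replications. Let their random vectors be $\xi_1,\dots,\xi_M$, in order of first use, and put $\Gamma_{ij}=\langle\xi_i,\xi_j\rangle/k$. Let $\mathcal E$ be the event that every principal submatrix $\Gamma_S$ of order at most r has least eigenvalue at least 1/4.

The least singular value of a $k\times r$ standard Gaussian matrix is below $\sqrt k-\sqrt r-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Since $r\le k/16$, taking $t=\sqrt k/4$ and a union bound gives $\mathbb P(\mathcal E^c)\le M^re^{-k/32}\to0$.

Fix a cube x. Condition on vectors $\xi_i$ for which $\mathcal E$ holds, on the procedure's random numbers, and on $(u_{x'},\eta_{x'})$ for all $x'\ne x$. Given $u_x$, the M possible answers in cube x have law $N(u_x\mathbf 1,a^2\Gamma)$. We may assume that no answer is requested twice.

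Consider the record of the first r answers from this cube, or of all its answers if there are fewer. Given the earlier answers, each new one is normal with the same variance under both signs, and the difference of its two means depends only on the indices queried. Along any path, the conditional Kullback-Leibler divergences thus add up to the divergence for a fixed query of the same index set S. That divergence is

$$2b^2a^{-2}\,\mathbf 1^\top\Gamma_S^{-1}\mathbf 1\le8b^2r/a^2\le1/8 .$$

By the chain rule and Pinsker's inequality, the two laws of the record are within 1/4 in total variation. Any guess based on the record is therefore wrong with probability at least 3/8.

The procedure's guess is determined by the record unless it queries cube x more than r times. Its budget allows this for at most $m/8$ cubes. Its expected fraction of wrong guesses is thus at least $\frac38\mathbb P(\mathcal E)-\frac18$, which tends to 1/4. This is a contradiction, so the worst-case cost exceeds

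$$\frac M{256}\ge\frac{ma^2}{2^{14}b^2}\asymp\frac{\varepsilon^{-2-(d-\bar\beta)/\alpha}}{|\log\varepsilon|}.$$

Finally, consider the outputs $Y\equiv\pm b+\xi/2$, with ξ a standard normal scalar. They are constant in θ and admissible for small ε. The same argument with one cube, $a=1/2$ and $\Gamma=I$ gives a lower bound of order $\varepsilon^{-2}$. The two bounds together prove the theorem. □
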